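\documentclass[letterpaper,oneside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bd}{{\boldsymbol d}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bP}{{\boldsymbol P}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bPhi}{{\boldsymbol \Phi}}
\newcommand{\bbeta}{{\boldsymbol \beta}}
\newcommand{\beps}{{\boldsymbol \epsilon}}
\newcommand{\bzero}{{\boldsymbol 0}}
\newcommand{\tX}{\tilde{\boldsymbol X}}
\newcommand{\teps}{\tilde{\boldsymbol \epsilon}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{A Short Proof of Posterior Contraction in Sketched High Dimensional
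Regression With Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian regression with a continuous shrinkage prior becomes affordable for
big data when the $n$ observations are replaced by $m$ random Gaussian
combinations of them. The main theorem of Guhaniyogi and Scheffler (2021) says
that, with $p$ features and $s$ nonzero true coefficients, the resulting
posterior contracts at the rate $\sqrt{s\log(p)/m}$ and retains only $O(s)$
non-negligible coefficients. This article gives a short, self-contained proof
of both assertions. The proof needs no tests, no Kullback--Leibler
calculations and no restricted isometry property of the sketch. Its
distributional inputs are the normal tail bound and the $\chi^2$ moment
generating function. It also makes the conclusion explicit: for sketches that
meet the assumed spectral condition, outside a set of probability $2e^{-m/8}$,
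the expected posterior mass on which either assertion fails is at most
$5p^{-s}$.
\end{abstract}

\section{Introduction}
Regression problems in which the sample size $n$ and the number of features
$p$ are both large are now commonplace. Their analysis usually starts from the
linear model
\begin{align}\label{full}
\by=\bX\bbeta+\beps,
\end{align}
with an $n\times p$ feature matrix $\bX$ and a sparse coefficient vector
$\bbeta$. Continuous shrinkage priors, among them the horseshoe
\citep{carvalho} and the generalized double Pareto \citep{armagan}, express
sparsity through a tall peak at zero and heavy tails. Standard samplers for the
resulting posterior solve a linear system of order $\min(n,p)$ in every
iteration. To lower this cost, \citet{gs21} multiply $\by$ and $\bX$ by an
$m\times n$ Gaussian matrix and fit an ordinary regression to the $m$
\emph{sketched} records. Their Theorem~3.1 gives the sketched posterior the
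contraction rate that \citet{song} obtain for the full data, with $m$ in place
of $n$.

Two difficulties separate this theorem from its full data counterpart. The
sketched errors are correlated, so the fitted likelihood is misspecified.
Moreover, the eigenvalue assumption concerns $\bX$, whereas the likelihood
sees only the sketch of $\bX$. The original argument follows the testing
approach of \citet{ghosal}. It estimates the Kullback--Leibler divergence and
variation between Gaussian laws with unequal covariances, transfers the
eigenvalue assumption to the sketch uniformly over sparse submodels, and bounds
both error probabilities of a family of least squares tests.

We replace these steps by one inequality, Lemma~\ref{lem}, which bounds the
expected posterior mass of an arbitrary set by a power of a weighted
\emph{prior} mass of that set. It is proved by partitioning the parameter space
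according to which coefficients are large, and raising the posterior
probability of each cell to a power slightly below one. That power absorbs both
the misspecification and the overfitting of large submodels. What remains is a
prior integral, so the sketch need not preserve the length of every sparse
vector. It is enough to control the prior probability that it fails to do so,
and Fubini's theorem does this in one line. The rate and the sparsity assertion
then follow together.

Several ingredients have precedents. The splitting of coefficients at a small
threshold, and the prior conditions that go with it, are due to \citet{song}.
Summing fractional powers of prior masses over a partition goes back to
\citet{walker}; see also \citet{xing}. Closest to our lemma is the work of
\citet{bn15,bn19}, who combine fractional powers of posterior model
probabilities with exponential moments of projected, possibly misspecified,
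noise. They treat empirical Bayes mixtures over subspaces with a sufficiently
strong complexity penalty. Other direct arguments for priors with exact zeros
appear in \citet{castillo}, \citet{gao} and \citet{li}. Averaging a failure
probability over the prior, in place of a union bound, is a familiar
PAC-Bayesian device \citep{mcallester}. Our contribution is to combine these
ideas into a proof for continuous priors under sketching, with no strengthening
of the prior conditions. Throughout, statements and comparisons refer to the
arXiv article \citep{gs21}; we have not examined the proofs in its journal
version \citep{gs25}.

Section~\ref{sec2} describes the sketched posterior. Section~\ref{sec3} lists
the assumptions and states the results, and Section~\ref{sec4} concludes. All
proofs are in the Appendix.

\section{The Sketched Regression Model}\label{sec2}
Let $\by$ follow (\ref{full}) with a fixed matrix $\bX$, true coefficient
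$\bbeta^*$ and $\beps\sim N(\bzero,\bI_n)$. As in the theory of \citet{gs21},
the error variance is known and equal to one. The $m\times n$ sketching matrix
$\bPhi$ has independent $N(0,1/n)$ entries and is independent of $\beps$. Put
$\tilde{\by}=\bPhi\by$, $\tX=\bPhi\bX$ and $\teps=\bPhi\beps$. The analyst fits
the model $\tilde{\by}\sim N(\tX\bbeta,\bI_m)$, although the true covariance
given $\bPhi$ is $\bPhi\bPhi'$. Dividing the fitted likelihood by its value at
$\bbeta^*$, we write the posterior under a prior $\pi$ as
\begin{align}\label{post}
\Pi(\mathcal S)=\frac{\int_{\mathcal S}L\,d\pi}{\int L\,d\pi},\qquad
\log L(\bbeta)=\teps'\tX(\bbeta-\bbeta^*)
-\frac12\|\tX(\bbeta-\bbeta^*)\|_2^2 .
\end{align}

\section{Posterior Concentration Under Sketching}\label{sec3}
This section states the theorem of \citet{gs21} in a quantitative form and
specializes it to priors with polynomial tails. We first fix the notation.

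\subsection{Notations}
A subscript $n$ marks dependence on the sample size. For
$\xi\subset\{1,\dots,p_n\}$, the matrix $\bX_{n,\xi}$ consists of the columns
of $\bX_n$ indexed by $\xi$. The support of $\bbeta_n^*$ is $\xi^*$, and
$s_n=|\xi^*|$. For a matrix, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_F$
is the Frobenius norm and $e_{min}$ is the least eigenvalue. The expectation
$\EE_{\bbeta_n^*}$ is taken over the errors, with $\bPhi_n$ held fixed. Under
the prior $\pi_n$, the coefficients are independent with common density
$h_{\mu_n}$.

The setting of \citet[Sections~2 and~3]{gs21} is $m_n\to\infty$ with
$m_n\ll\min(n,p_n)$. Of the relation between $m_n$ and $p_n$ we keep only a
weak consequence, and work throughout with
\begin{align}\label{regime}
m_n\to\infty,\qquad \log(m_n)=O(\log(p_n)).
\end{align}
An example at the end of the Appendix shows that the theorem would be false if
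this relation were discarded altogether.

\subsection{Assumptions and the Main Result}
Let $a_n=\sqrt{s_n\log(p_n)/m_n}/p_n$, and let $M_n$ be a positive
nondecreasing sequence. The assumptions of \citet{gs21} are the following,
where $C'$, $\eta$ and $u$ are positive constants and $n$ is large.
\begin{description}
\item[(A)] Every entry of $\bX_n$ lies in $[-1,1]$.
\item[(B)] $\|\bPhi_n\bPhi_n'-\bI_{m_n}\|_2\le C'\sqrt{m_n/n}$.
\item[(C)] $s_n\log(p_n)=o(m_n)$ and $m_n=o(n)$.
\item[(D)] For a sequence $\bar s_n$ with $s_n=o(\bar s_n)$, one has
$e_{min}(\bX_{n,\xi}'\bX_{n,\xi}/n)\ge\eta$ whenever $\xi\supset\xi^*$ and
$|\xi|\le\bar s_n$.
\item[(E)] $\|\bbeta_n^*\|_\infty<M_n/2$.
\item[(F)] $\int_{|x|\ge a_n}h_{\mu_n}(x)\,dx\le p_n^{-(1+u)}$.
\item[(G)] $-\log(\inf_{|x|\le M_n}h_{\mu_n}(x))=O(\log(p_n))$.
\end{description}
Note that (\ref{regime}) gives $p_n\to\infty$, and then (F) forces $s_n\ge1$.
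For constants $E$ and $K$, let $\theta_n=E\sqrt{s_n\log(p_n)/m_n}$ and
$\tilde s_n=Ks_n$. The set to be excluded is
$\mathcal C_n=\mathcal A_n\cup\mathcal B_n$, where
\begin{align*}
\mathcal A_n=\{\bbeta:\|\bbeta-\bbeta_n^*\|_2>3\theta_n\},\qquad
\mathcal B_n=\{\bbeta:|\beta_j|\ge a_n\text{ for at least $\tilde s_n$
indices }j\}.
\end{align*}

\begin{theorem}\label{main}
Suppose that (A) and (C)--(G) hold. There are constants $E,K>0$ and sets
$\mathcal G_n$ of $m_n\times n$ matrices such that, for all large $n$,
$P(\bPhi_n\notin\mathcal G_n)\le2e^{-m_n/8}$ and every
$\bPhi_n\in\mathcal G_n$ obeying (B) satisfies
\begin{align*}
\EE_{\bbeta_n^*}\Pi_n(\mathcal C_n)\le5p_n^{-s_n}\longrightarrow0.
\end{align*}
\end{theorem}

An exceptional set of sketches is unavoidable. A matrix with orthonormal rows,
all orthogonal to the first column of $\bX_n$, obeys (B) but leaves the
posterior of $\beta_1$ equal to its prior. In \citet{gs21}, the role of
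$\mathcal G_n$ is played by the event that the sketch preserves the eigenvalue
bound in (D).

Although (B) is a hypothesis of the theorem, it too holds with high
probability. By Corollary~5.35 of \citet{vershynin}, the $m_n$ singular values
of $\bPhi_n$ lie within $2\sqrt{m_n/n}$ of one with probability at least
$1-2e^{-m_n/2}$, and this gives (B) with $C'=8$. Hence $\Pi_n(\mathcal C_n)$
tends to zero in mean over the sketch and the errors jointly. If
$m_n/\log(n)\to\infty$, as (C) guarantees when $p_n$ is at least a positive
power of $n$, the Borel--Cantelli lemma also gives
$\EE_{\bbeta_n^*}\Pi_n(\mathcal C_n)\to0$ for almost every sequence of sketches.

The proof bypasses two steps of the original argument that would need repair.
The Kullback--Leibler estimate there uses
$\|\bPhi_n\bPhi_n'-\bI_{m_n}\|_F^2=O(m_n/n)$, whereas this quantity has mean
$m_n(m_n+1)/n$. Also, the type~II error bound there treats alternatives with at
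most $s_n+\tilde s_n$ large coefficients, which leaves part of $\mathcal B_n$
uncovered. We use (B) only through $\|\bPhi_n\|_2\le1+o(1)$, and we treat
submodels of all sizes alike.

The next result, which corresponds to Theorem~3.2 of \citet{gs21}, supplies
priors to which Theorem~\ref{main} applies. The verification is that of
\citet{song} and is included for completeness.

\begin{theorem}\label{poly}
Let $h_{\mu_n}(x)=h(x/\mu_n)/\mu_n$, where the density $h$ satisfies
$h(x)\ge c_1(1+|x|)^{-r}$ for all $x$ and $h(x)\le c_2|x|^{-r}$ for large
$|x|$, with $c_1,c_2>0$ and $r>1$. Suppose that $\log(M_n)$ and $\log(1/\mu_n)$
are $O(\log(p_n))$, and that $\mu_n\le a_np_n^{-(1+u')/(r-1)}$ for some $u'>0$.
Then the conclusion of Theorem~\ref{main} holds under (A) and (C)--(E).
\end{theorem}

This covers the horseshoe and the generalized double Pareto priors with a
deterministic global scale $\mu_n$.

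\section{Conclusion}\label{sec4}
This article derives the contraction rate and the effective sparsity of the
sketched posterior from a single comparison with the prior. The argument asks
three things of the sketch. Its operator norm is at most $1+o(1)$, the sketched
columns have length $O(\sqrt m)$, and it rarely shortens by much a vector
generated from the prior. The last two are verified one fixed vector at a time.
Like the original theorem, the result assumes a known error variance and
a priori independent coefficients, and does not address a random global scale.

\section*{Appendix}
We drop the subscript $n$ and take $n$ large. The letter $C$ denotes positive
constants that may change between occurrences and depend only on the constants
in (\ref{regime}) and (A)--(G). We use the bound
$P(|N(0,\sigma^2)|>x)\le2e^{-x^2/(2\sigma^2)}$ and the identity
\begin{align}\label{mgf}
\EE\,e^{\lambda\chi_k^2/2}=(1-\lambda)^{-k/2},\qquad\lambda<1.
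\end{align}
Set
\begin{align*}
\ell=s\log(p),\qquad t=(1+u)^{-1/5}\in(0,1),\qquad
\gamma=t(1-t)/2,\qquad \kappa=t^4(1-t).
\end{align*}
For $\bbeta\in\mathbb R^p$, let $\xi(\bbeta)=\xi^*\cup\{j:|\beta_j|\ge a\}$.
Write $\bbeta-\bbeta^*=\bd+\bb$, where $\bd=\bd(\bbeta)$ is supported on
$\xi(\bbeta)$ and $\bb=\bb(\bbeta)$ on its complement. Then
$\|\bb\|_1\le pa=\sqrt{\ell/m}$. The following lemma compares the posterior
with the weighted prior
\begin{align*}
Q(\mathcal S)=\int_{\mathcal S}\exp(-\gamma\|\tX\bd\|_2^2)\,d\pi(\bbeta),
\end{align*}
which does not depend on the errors.

\begin{lemma}\label{lem}
Assume (C) and (E)--(G). There is a constant $C_0>0$ such that, for all large
$n$, every $\bPhi$ obeying (B) and $\max_j\|\tX_j\|_2^2\le4m$, and every Borel
set $\mathcal S\subset\mathbb R^p$,
\begin{align*}
\EE_{\bbeta^*}\Pi(\mathcal S)\le2e^{-\ell}+e^{C_0\ell}\,Q(\mathcal S)^{\kappa}.
\end{align*}
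\end{lemma}

\begin{proof}
By (B) and (C), $\|\bPhi\|_2^2\le\min(2,1/t)$ for large $n$.

\medskip\noindent\textbf{Step 1: Small coefficients and the denominator.}
Each $\teps'\tX_j$ is centered normal with variance
$\|\bPhi'\tX_j\|_2^2\le8m$. The event
$\mathcal H=\{\max_j|\teps'\tX_j|\le6\sqrt{m\ell}\}$ therefore fails with
probability at most $2pe^{-9\ell/4}\le2e^{-\ell}$. On $\mathcal H$, the triangle
inequality gives
\begin{align}\label{small}
|\teps'\tX\bz|\le6\ell\quad\text{and}\quad\|\tX\bz\|_2^2\le4\ell
\qquad\text{whenever }\|\bz\|_1\le\sqrt{\ell/m}.
\end{align}
In particular, $L\ge e^{-8\ell}$ on the cube
$\{\|\bbeta-\bbeta^*\|_\infty\le a\}$. Since $a\to0$, (E) places this cube
inside $[-M,M]^p$. Applying (G) to the coordinates in $\xi^*$ and (F) to the
others, we see that its prior mass is at least
$(2ap^{-C})^s(1-p^{-1-u})^p$. This is at least $e^{-C\ell}$, because
$a\ge1/(p\sqrt m)\ge p^{-C}$ by (\ref{regime}). Thus
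$\int L\,d\pi\ge e^{-C\ell}$ on $\mathcal H$.

\medskip\noindent\textbf{Step 2: The posterior mass of one cell.}
For $\xi\supset\xi^*$, let $\Omega_\xi=\{\bbeta:\xi(\bbeta)=\xi\}$. Let
$\bP_\xi$ be the orthogonal projection of $\mathbb R^n$ onto the column space
of $\bPhi'\tX_\xi$. Then $W_\xi=\|\bP_\xi\beps\|_2^2$ is $\chi^2$ with at most
$|\xi|$ degrees of freedom. For $\bbeta\in\Omega_\xi$, put $\bv=\tX\bd$ and
$\bw=\tX\bb$. As $\bPhi'\bv$ lies in the range of $\bP_\xi$, the
Cauchy--Schwarz inequality and $2xy\le x^2+y^2$ give
\begin{align*}
\teps'\bv&=(\bP_\xi\beps)'\bPhi'\bv\le\sqrt{W_\xi/t}\;\|\bv\|_2
\le\frac{W_\xi}{2t^3}+\frac{t^2}{2}\|\bv\|_2^2,\\
\|\bv+\bw\|_2^2&\ge t\|\bv\|_2^2-\frac{t}{1-t}\|\bw\|_2^2 .
\end{align*}
Substitute these in (\ref{post}) and apply (\ref{small}) with $\bz=\bb$. On
$\mathcal H$ the result is
\begin{align*}
\log L(\bbeta)\le\frac{W_\xi}{2t^3}-\gamma\|\tX\bd\|_2^2+C\ell,
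\qquad\bbeta\in\Omega_\xi.
\end{align*}
Now integrate over $\mathcal S\cap\Omega_\xi$ and use Step~1. Since
$Q(\mathcal S\cap\Omega_\xi)$ is bounded by both $Q(\mathcal S)$ and
$\pi(\Omega_\xi)$, on $\mathcal H$ we have
\begin{align}\label{cell}
\Pi(\mathcal S\cap\Omega_\xi)\le
e^{C\ell}\,e^{W_\xi/(2t^3)}\,Q(\mathcal S)^{1-t}\,\pi(\Omega_\xi)^t.
\end{align}

\medskip\noindent\textbf{Step 3: Summing a fractional power.}
The left side of (\ref{cell}) is a probability, so it is at most its own
$t^4$-th power. By (F) and the choice of $t$,
$\pi(\Omega_\xi)^{t^5}\le p^{-(|\xi|-s)}$. By (\ref{mgf}),
$\EE_{\bbeta^*}e^{tW_\xi/2}\le c^{|\xi|}$ with $c=(1-t)^{-1/2}$. Raising
(\ref{cell}) to the power $t^4$ and summing over the cells therefore yields
\begin{align*}
\EE_{\bbeta^*}[1_{\mathcal H}\Pi(\mathcal S)]
\le e^{C\ell}Q(\mathcal S)^\kappa\sum_{\xi\supset\xi^*}c^{|\xi|}p^{-(|\xi|-s)}
=e^{C\ell}Q(\mathcal S)^\kappa\,c^s\Big(1+\frac cp\Big)^{p-s}.
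\end{align*}
Finally, $c^s(1+c/p)^{p-s}\le c^se^c\le e^{C\ell}$. Adding the probability of
$\mathcal H^c$ proves the lemma.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem~\ref{main}}
\begin{proof}
For a fixed nonzero $\bz\in\mathbb R^n$, the ratio
$n\|\bPhi\bz\|_2^2/\|\bz\|_2^2$ is $\chi_m^2$. Markov's inequality and
(\ref{mgf}), with $\lambda=3/4$ and $\lambda=-3$, give
\begin{align}\label{chi}
P(\chi_m^2>4m)\le2^me^{-3m/2}\le e^{-m/4},\qquad
P(\chi_m^2<m/4)\le2^{-m}e^{3m/8}\le e^{-m/4}.
\end{align}
Define
\begin{align*}
\mathcal D&=\Big\{\bbeta:\|\tX\bd\|_2^2<\frac{m}{4n}\|\bX\bd\|_2^2\Big\},\\
\mathcal G&=\Big\{\bPhi:\max_j\|\tX_j\|_2^2\le4m,\ \
\pi(\mathcal D)\le e^{-m/8}\Big\}.
\end{align*}
The vector $\bd(\bbeta)$ does not involve $\bPhi$, so each $\bbeta$ belongs to
$\mathcal D$ with probability at most $e^{-m/4}$. By Fubini's theorem,
$\pi(\mathcal D)$ has mean at most $e^{-m/4}$. Also $\|\bX_j\|_2^2\le n$ by (A).
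Hence (\ref{chi}), Markov's inequality and (C) give
$P(\bPhi\notin\mathcal G)\le pe^{-m/4}+e^{-m/8}\le2e^{-m/8}$.

Let $R=(C_0+1)/\kappa$. Choose an integer $K\ge R/u$ and a number $E\ge1$ with
$\gamma\eta E^2\ge R$. Fix $\bPhi\in\mathcal G$ obeying (B). We bound
$Q(\mathcal C)$ in three pieces.
\begin{enumerate}
\item By (F),
$Q(\mathcal B)\le\pi(\mathcal B)\le\binom{p}{Ks}p^{-(1+u)Ks}
\le e^{-uK\ell}\le e^{-R\ell}$.
\item By (C), $Q(\mathcal D)\le\pi(\mathcal D)\le e^{-m/8}\le e^{-R\ell}$.
\item If $\bbeta\in\mathcal A\setminus(\mathcal B\cup\mathcal D)$, then
$|\xi(\bbeta)|\le(K+1)s\le\bar s$ and
$\|\bd\|_2\ge3\theta-\|\bb\|_1\ge2\theta$. By (D),
\[
\|\tX\bd\|_2^2\ge\frac{m}{4n}\|\bX\bd\|_2^2\ge\frac{m\eta}{4}\|\bd\|_2^2
\ge\eta E^2\ell .
\]
Therefore $Q(\mathcal A\setminus(\mathcal B\cup\mathcal D))
\le e^{-\gamma\eta E^2\ell}\le e^{-R\ell}$.
\end{enumerate}
Thus $Q(\mathcal C)\le3e^{-R\ell}$, and Lemma~\ref{lem} gives
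\[
\EE_{\bbeta^*}\Pi(\mathcal C)\le2e^{-\ell}+3e^{(C_0-\kappa R)\ell}=5p^{-s}.
\qedhere
\]
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem~\ref{poly}}
\begin{proof}
Since $a/\mu\ge p^{(1+u')/(r-1)}\to\infty$,
\[
\int_{|x|\ge a}h_\mu(x)\,dx\le\frac{2c_2}{r-1}\Big(\frac a\mu\Big)^{1-r}
\le\frac{2c_2}{r-1}\,p^{-(1+u')},
\]
so (F) holds with $u=u'/2$. As $\mu\le1$, on $[-M,M]$ we have
$h_\mu(x)\ge c_1(1+M/\mu)^{-r}\ge p^{-O(1)}$, which gives (G).
Theorem~\ref{main} now applies.
\end{proof}

\bigskip\noindent\textbf{The role of the relation between $m$ and $p$}

\medskip\noindent
This example is not used in the proofs. It shows that (A)--(G) do not imply the
stated rate when $m$ may be arbitrarily large relative to $p$. Take
$m=\lfloor\sqrt n\rfloor$ and $p\to\infty$ with $p=o(\log(m))$. Let the rows of
$\bX$ cycle through $\{-1,1\}^p$, and let $\bbeta^*=(\sqrt{p/m},0,\dots,0)'$.
Give each coefficient the prior $(1-p^{-2})U(-a,a)+p^{-2}U(-1,1)$. Then (A) and
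(C)--(G) hold with $\eta=1/2$, $\bar s=p$ and $M=u=1$.

With probability tending to one, (B) holds with $C'=8$, every $\|\tX_j\|_2^2$
lies in $[m/4,4m]$, and $W_{\{1,\dots,p\}}\le4p$. On this event,
$|\teps'\bz|\le\sqrt{8p}\,\|\bz\|_2$ for all $\bz$ in the column space of $\tX$,
so $L\le e^{4p}$ everywhere. On $[-a,a]^p$, which has prior mass at least $1/2$,
we have $\|\tX(\bbeta-\bbeta^*)\|_2\le4\sqrt p$ and hence $L\ge e^{-20p}$. As a
function of $\beta_1$ alone, $L$ is a Gaussian curve with standard deviation
$1/\|\tX_1\|_2\le2/\sqrt m$, and the prior density is at most one outside
$[-a,a]$. Integrating over $\beta_1$ first, we obtain
\[
\Pi(|\beta_1|>a)=O(e^{24p}/\sqrt m)\longrightarrow0.
\]
The posterior thus concentrates where $\|\bbeta-\bbeta^*\|_2\ge\sqrt{p/m}-a$,
and this eventually exceeds every fixed multiple of $\sqrt{\log(p)/m}$.

\end{document}
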